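# Fast SGL Fourier transforms for scattered data with pointwise backward error independent of radius and bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the evaluation of a spherical Gauss-Laguerre (SGL) expansion of bandwidth $B$ at $M$ arbitrary points of $\mathbb R^3$. Wülker reduced this problem to a non-equispaced FFT (NFFT) with cutoff parameter $q$. His error bound grows faster than any power of $B$, and hyperexponentially with the largest radius among the points. We give a different reduction, based on stereographic projection, which needs $\mathcal O(B^3\log B+q^3M)$ steps. In exact arithmetic, each of its output values is the exact value of an expansion whose coefficient vector differs from the given one by a relative amount of at most $28\,\mathrm e^{-q\pi/2}$, for every bandwidth and every set of points. A second algorithm attains backward error $\varepsilon$ in this sense including all rounding errors, in floating-point arithmetic without overflow or underflow. It uses $\mathcal O(B^3\log^7(B/\varepsilon)+M\log^3(1/\varepsilon))$ operations with mantissas of $\mathcal O(\log(B/\varepsilon))$ bits.

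## 1. Introduction

Let $H$ be the Hilbert space of measurable functions $f:\mathbb R^3\to\mathbb C$ with
$$\|f\|_H^2:=\int_{\mathbb R^3}|f(x)|^2\,\mathrm e^{-|x|^2}\,\mathrm dx<\infty .$$
We write $x=r\,\omega(\vartheta,\varphi)$, where $\omega(\vartheta,\varphi):=[\sin\vartheta\cos\varphi,\ \sin\vartheta\sin\varphi,\ \cos\vartheta]$.

**Definition 1.1.** For integers $|m|\le l<n$, the *SGL basis function* $H_{nlm}$ is
$$H_{nlm}(x):=N_{nl}R_{nl}(r)Y_{lm}(\vartheta,\varphi),\qquad R_{nl}(r):=L^{(l+1/2)}_{n-l-1}(r^2)\,r^l,\qquad N_{nl}:=\sqrt{\frac{2(n-l-1)!}{\Gamma(n+1/2)}},$$
with the generalized Laguerre polynomials $L_k^{(\alpha)}$ and the orthonormal spherical harmonics $Y_{lm}$.

These polynomials form an orthonormal basis of $H$ [Prestin and Wülker, 2016]. Fix a bandwidth $B\ge2$, and let $V\subset H$ be the span of the $H_{nlm}$ with $n\le B$. The coefficient vector of $f\in V$ is denoted by $\hat f$, so that $\|\hat f\|_2=\|f\|_H$.

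**Definition 1.2 (NDSGLFT).** For points $x_0,\dots,x_{M-1}\in\mathbb R^3$, the *non-lattice discrete SGL Fourier transform* is the linear map $\Lambda:\hat f\mapsto[f(x_i)]_{i}$.

Wülker [2018] constructed a fast approximation of $\Lambda$ (NFSGLFT). He expands the radial part in Chebyshev polynomials on $[0,\rho]$, where $\rho=\max_i|x_i|$, and treats the spherical part as in [Kunis and Potts, 2003]. The resulting trigonometric polynomial is evaluated by the NFFT of Potts et al. [2001]. With constant oversampling, this takes $\mathcal O(B^3\log^2B+q^3M)$ steps. For $\rho\ge1$, his main estimate [Wülker, 2018, Thm. 7.1] for the output $\tilde f(x_i)$ in exact arithmetic is
$$\max_i|f(x_i)-\tilde f(x_i)|\lesssim\frac{B^{7/2}}{\rho}\exp\Big(\frac{(\mathrm e\rho)^{2/\mathrm e}}{2}\Big(B+\frac12\Big)^{1-1/\mathrm e}+\frac{\rho^2}2-\frac{q\pi}2\Big)\|\hat f\|_1. \tag{1.1}$$
He also observed an instability for large $\rho$, and left the interplay between $\rho$ and $B$ for further research.

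The natural range is $\rho\asymp\sqrt B$, since the density $|H_{B00}|^2\mathrm e^{-|x|^2}$ has mean square radius $2B-1/2$. In this range, (1.1) is small only for $q\gtrsim B$, even if the factor $\mathrm e^{\rho^2/2}$ is discounted. The cost $q^3M$ is then no lower in order than that of direct summation.

We measure the error at each point against the sensitivity of the problem at that point. Set
$$k_B(x):=\Big(\sum_{|m|\le l<n\le B}|H_{nlm}(x)|^2\Big)^{1/2}=\max_{f\in V,\ \|f\|_H=1}|f(x)|,$$
and define, for $f\neq0$, the *pointwise backward error*
$$E:=\max_i\frac{|f(x_i)-\tilde f(x_i)|}{k_B(x_i)\,\|\hat f\|_2}.$$
We have $E\le\varepsilon$ if and only if, for each $i$, there is a $g_i\in V$ with $\tilde f(x_i)=g_i(x_i)$ and $\|g_i-f\|_H\le\varepsilon\|f\|_H$. In particular, no algorithm can guarantee more than $E\le\varepsilon$ from coefficients known only to relative accuracy $\varepsilon$ in the 2-norm.

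We derive two new NFSGLFTs. Algorithm I takes $\mathcal O(B^3\log B+q^3M)$ steps. In exact arithmetic it satisfies, for all $B$, all $q$, and all points,
$$E\le28\,\mathrm e^{-q\pi/2},\qquad\text{and hence}\qquad|f(x_i)-\tilde f(x_i)|\le20\,B^{3/4}\,\mathrm e^{|x_i|^2/2-q\pi/2}\,\|\hat f\|_2 \tag{1.2}$$
(Theorem 6.1). The rate in $q$ is that of (1.1), but the superpolynomial factor in $B$ is gone, the radius of the individual point replaces $\rho$, and the 2-norm replaces the 1-norm. Algorithm II achieves $E\le\varepsilon$ in floating-point arithmetic, in nearly linear time and with a mantissa length independent of the points (Theorem 7.1).

The reason for (1.2) is a symmetry. Stereographic projection turns $V$ into a space of polynomials on the three-sphere. If the projection has scale $\sqrt B$, the generator of rotation along a meridian has norm $\mathcal O(B)$ with respect to the Gaussian norm. The NFFT then applies to $f$ an analytic function of this generator, and this function is close to one on a whole disc.

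Stereographic projection onto the three-sphere goes back, in a related context, to Fock [1935], and the substitution $r=s\tan(\psi/2)$ is familiar from spectral methods [Boyd, 1987]. Uniform NFFT error estimates in terms of the Fourier coefficients are given by Potts and Tasche [2019]. Related three-dimensional algorithms, for other bases on bounded domains, are those of Kileel et al. [2024] and of Alken and Burchill [2026]. For univariate polynomials in the monomial basis, fast evaluation with an error adapted to each point is due to Imbach and Moroz [2023]. Webb and Maierhofer [2026] discuss the stability of Hermite transforms and give a stable method of quadratic cost. We know of no earlier improvement of (1.1).

Sections 2, 3, and 4 provide the basal algorithms: the NFFT, fast changes of basis, and a stable polynomial transform. Section 5 derives the two NFSGLFTs. Sections 6 and 7 contain their error estimates, and Section 8 gives a consequence for the inverse transform. Table 1 compares the algorithms.

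**Table 1.** Cost and accuracy of the NFSGLFTs. The costs of Algorithms I and II include all precomputation.

| | Arithmetic | Number of steps | Guarantee |
|---|---|---|---|
| [Wülker, 2018] | exact | $\mathcal O(B^3\log^2B+q^3M)$ | (1.1) |
| Algorithm I | exact | $\mathcal O(B^3\log B+q^3M)$ | $E\le28\,\mathrm e^{-q\pi/2}$ |
| Algorithm II | $\mathcal O(\log(B/\varepsilon))$-bit mantissa | $\mathcal O(B^3\log^7(B/\varepsilon)+M\log^3(1/\varepsilon))$ | $E\le\varepsilon$ |

**Notation.** Throughout, $D:=B-1$, and $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. An arithmetic operation or an evaluation of an elementary function, powers included, counts as one step. In *$w$-bit arithmetic*, each such real operation has relative error $\mathcal O(2^{-w})$, and there is no overflow or underflow. Standard formulas for orthogonal polynomials are taken from [Szegő, 1975].

## 2. Non-equispaced fast Fourier transform (NFFT)

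Let $p(t)=\sum_{k\in\{-D,\dots,D\}^3}c_k\mathrm e^{\mathrm i\langle k,t\rangle}$, where $t=[t_0,t_1,t_2]$. Choose grid sizes $n_\nu\ge2B$ and put $h_\nu:=2\pi/n_\nu$ for $\nu=0,1,2$. For $q\in\mathbb N$, we use the Gaussian ansatz function $\phi(u):=q^{-1/2}\mathrm e^{-\pi u^2/q}$. The NFFT first computes, by one FFT, the periodic array
$$\alpha_j:=\sum_kc_k\prod_{\nu}\mathrm e^{q(h_\nu k_\nu)^2/4\pi}\,\mathrm e^{\mathrm ih_\nu k_\nu j_\nu},\qquad j\in\mathbb Z^3.$$
For each target $t$, it then returns in $\mathcal O(q^3)$ steps
$$\tilde p(t):=\sum_{j:\ |j_\nu-t_\nu/h_\nu|\le q\ \forall\nu}\alpha_j\prod_\nu\phi(j_\nu-t_\nu/h_\nu).$$
Inserting the first formula into the second gives
$$\tilde p(t)=\sum_kc_k\mathrm e^{\mathrm i\langle k,t\rangle}\prod_\nu\Gamma_{t_\nu/h_\nu}(\mathrm ih_\nu k_\nu),\qquad\Gamma_\tau(z):=\mathrm e^{-qz^2/4\pi}\sum_{u\in\mathbb Z-\tau,\ |u|\le q}\phi(u)\,\mathrm e^{uz}. \tag{2.1}$$
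The usual error analysis bounds $\Gamma_\tau-1$ on a segment of the imaginary axis. We need a bound on a disc.

**Lemma 2.1.** *For $\tau\in\mathbb R$, $q\in\mathbb N$, and complex $|z|\le\pi/2$, we have $|\Gamma_\tau(z)-1|\le4\,\mathrm e^{-q\pi/2}$.*

*Proof.* Without the restriction $|u|\le q$, the Poisson summation formula would give the value
$$\sum_{\mu\in\mathbb Z}\mathrm e^{-2\pi\mathrm i\mu\tau}\,\mathrm e^{-\mathrm iq\mu z-\pi q\mu^2}.$$
This differs from $1$ by at most $2\sum_{\mu\ge1}\mathrm e^{-\pi q\mu(\mu-1/2)}\le2.1\,\mathrm e^{-q\pi/2}$.

Now consider an omitted term, with $|u|=q+v$ and $v>0$. Put $\xi:=|\operatorname{Re}z|$. As $\operatorname{Re}(-z^2)=|z|^2-2\xi^2$, the modulus of this term, prefactor included, is at most
$$\exp\Big(-\frac{\pi u^2}q+|u|\xi-\frac{q\xi^2}{2\pi}+\frac{q\pi}{16}\Big).$$
The exponent increases with $\xi\in[0,\pi/2]$. Since $u^2/q\ge q+2v$, it is at most $-9q\pi/16-3\pi v/2$. The omitted terms therefore contribute at most $2\mathrm e^{-9q\pi/16}/(1-\mathrm e^{-3\pi/2})\le1.7\,\mathrm e^{-q\pi/2}$. ∎

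## 3. Fast changes of basis

The following facts are known. We recall the arguments to show that the cost is uniform in the parameters.

**Lemma 3.1** (cf. [Bostan et al., 2008]). *For polynomials $A$ of degree at most $n$, each of the following linear maps can be applied in $\mathcal O(n\log n)$ steps of exact arithmetic:*

1. *a Möbius substitution $A(y)\mapsto(cy+d)^nA\big((ay+b)/(cy+d)\big)$ in the monomial basis;*
2. *the passage from the monomial coefficients of $A$ to the Fourier coefficients of $A(\cos\vartheta)$;*
3. *the passage from a Laguerre basis $L_k^{(\alpha)}$ or a Gegenbauer basis $C_k^{(\lambda)}$ to the monomial basis, uniformly in $\alpha,\lambda>0$.*

*Proof.* A Möbius substitution consists of scalings, a reversal, and Taylor shifts. A Taylor shift is one convolution between two diagonal scalings. This proves 1.

With $y=\mathrm e^{\mathrm i\vartheta}$ and $v=(1-y)/(1+y)$, we have $\cos\vartheta=(1+v^2)/(1-v^2)$. Two Möbius substitutions and a substitution of a square thus yield the polynomial $(4y)^nA(\cos\vartheta)$. This proves 2.

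The coefficient of $\xi^j$ in $L_k^{(\alpha)}(\xi)$ is $(-1)^j\Gamma(k+\alpha+1)/\big((k-j)!\,j!\,\Gamma(j+\alpha+1)\big)$, so this conversion matrix is a diagonally scaled Toeplitz matrix. For the Gegenbauer polynomials,
$$\sum_kC_k^{(\lambda)}(\xi)\,y^k=\sum_j\frac{(\lambda)_j}{j!}\,\xi^j\,(1+y^2)^{-\lambda}\Big(\frac{2y}{1+y^2}\Big)^j.$$
Up to a diagonal scaling, the conversion is hence the transpose of $A\mapsto(1+y^2)^{-\lambda}A(2y/(1+y^2))\bmod y^{n+1}$. Since $2y/(1+y^2)=(1-v^2)/(1+v^2)$, this map is computed as in 2, with one further multiplication by a binomial series. Transposing the factors preserves the order of the cost. ∎

## 4. A stable fast polynomial transform

The maps of Section 3 are badly conditioned, so Algorithm II needs a substitute. We use the splitting of tridiagonal matrices of Cuppen [1981]. Tygert [2010] combined such divide-and-conquer eigensolvers with the fast multipole method to obtain fast polynomial transforms. Here we work instead with piecewise polynomial approximations, in the spirit of Moroz [2021], and obtain a rounding error bound for each single output.

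Let $P_0=1$, $P_{-1}=0$, and
$$\xi P_k=a_{k+1}P_{k+1}+b_kP_k+a_kP_{k-1},\qquad a_k>0,\quad b_k\in\mathbb R.$$
Write $P:=[P_0,\dots,P_{n-1}]^{\mathrm T}$. Let $J$ be the symmetric tridiagonal $n\times n$ matrix with diagonal $b_k$ and off-diagonal $a_k$, and let $F$ be the constant matrix with $P'=FP$.

**Lemma 4.1.** *Suppose that $n\le B$, $\|J\|_2\le1$, and $\|F\|_2\le B^{\gamma}$ for a fixed $\gamma\geq1$. Let $\mathcal O(B)$ points $\xi_j\in[-1,1]$ and $\delta\in(0,1/2)$ be given. Put $L:=\log(B/\delta)$ and $w:=\lceil CL\rceil$, with any sufficiently large constant $C$. In $w$-bit arithmetic, after a precomputation of $\mathcal O(B^2L^4)$ steps, all sums $c^{\mathrm T}P(\xi_j)$ for a given $c\in\mathbb C^n$ can be computed in $\mathcal O(BL^7)$ steps, with errors at most*
$$\delta\,\|c\|_2\,\|P(\xi_j)\|_2 .$$
*It suffices to know the $a_k$ to relative, and the $b_k$ and $\xi_j$ to absolute, accuracy $B^{\mathcal O(1)}2^{-w}$.*

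*Proof.* We may assume $n\ge2$. Let $\eta$ be the largest power of two not exceeding $\delta B^{-\gamma}/16$. We call a quantity *negligible* if it is at most $(w/\eta)^{\mathcal O(1)}2^{-w}$. By the choice of $C$, such quantities can be made smaller than any fixed power of $\eta$.

Since $P(\xi+\zeta)=\mathrm e^{\zeta F}P(\xi)$, we have
$$\|P(\xi+\zeta)-P(\xi)\|_2\le\tfrac\delta4\|P(\xi)\|_2,\qquad|\zeta|\le2\eta. \tag{4.1}$$
We may therefore round the points $\xi_j$ and evaluate at $z=\xi+\mathrm i\eta$ instead of $\xi$.

*Step 1: Resolvents.* For an interval $I$ of indices, let $J_I$ be the principal submatrix of $J$, and let $G_I:=(z-J_I)^{-1}$. Then $\|G_I\|_2\le1/\eta$. Write $G$ for the resolvent of $J$ itself. By the recurrence, $(z-J)P(z)$ is a multiple of the last unit vector. As $G$ is symmetric and $P_0=1$, it follows that
$$c^{\mathrm T}P(z)=(Gc)_{n-1}\big/G_{n-1,0}. \tag{4.2}$$

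Halve $\{0,\dots,n-1\}$ recursively until all blocks have two or three elements. For a block $I$ of this tree, let $y_I(\xi;c)\in\mathbb C^2$ consist of the first and last entries of $G_I\,c|_I$. If $I$ has the children $I_1,I_2$, then $J_I=(J_{I_1}\oplus J_{I_2})+Z$, where $Z$ has just two nonzero entries, which couple the adjacent ends of the children. The identity $G_I=(1+G_IZ)(G_{I_1}\oplus G_{I_2})$ gives
$$y_I(\xi;c)=T_I(\xi)\begin{bmatrix}y_{I_1}(\xi;c)\\y_{I_2}(\xi;c)\end{bmatrix}. \tag{4.3}$$
Each entry of the $2\times4$ matrix $T_I$ is $0$, $1$, or some $a_k$ times an entry in the first or last row of $G_I$. For a leaf, $y_I=T_I\,c|_I$, where $T_I$ consists of these two rows.

For fixed $\xi$, these rows can be computed in $\mathcal O(|I|)$ steps, with negligible relative error in every entry. Indeed, let $I=\{i,\dots,i'\}$, $d_i:=z-b_i$, and $d_k:=z-b_k-a_k^2/d_{k-1}$. Then
$$\operatorname{Im}d_k\ge\eta,\qquad|d_k|\le4/\eta,\qquad(G_I)_{i',k}=\frac1{d_{i'}}\prod_{j=k}^{i'-1}\frac{a_{j+1}}{d_j}.$$
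By induction, the computed $d_k$ have imaginary part at least $\eta/2$ and are exact for a negligible complex perturbation of the diagonal of $J_I$. Now $1/d_k$ is the last diagonal entry of $G_{\{i,\dots,k\}}$. Its absolute error is thus negligible by the resolvent identity, and so is its relative error, because $|d_k|\le4/\eta$. The product formula gives the claim for the last row. The first row is treated in the reverse order.

*Step 2: Partitions.* For each block $I$, locate the eigenvalues of $J_I$ to within $\eta/4$. Bisection with Sturm counts, which is backward stable [Demmel, 1997, Sect. 5.3.4], does this in $\mathcal O(|I|^2L)$ steps.

Subdivide $[-1,1]$ dyadically. Accept an interval $\Delta$ once $|\Delta|=\eta/2$, or once its midpoint has distance at least $3|\Delta|$ from all computed eigenvalues. On each scale, $\mathcal O(|I|)$ intervals are subdivided, so $\mathcal O(|I|L)$ intervals are accepted in total.

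The poles of $G_I$, as a function of $\xi$, have distance at least $2|\Delta|$ from the midpoint of an accepted $\Delta$. Thus $\|G_I\|_2\le2/\eta$ on the disc of radius $|\Delta|$ about this midpoint. By Cauchy's estimates, $T_I$ differs on $\Delta$ by $\mathcal O(2^{-w}/\eta)$ from a polynomial of degree less than $w$.

Let $\mathcal P_I$ be the common refinement of the partitions obtained for $I$ and for all its descendants. It has $\mathcal O(|I|L^2)$ intervals, each of length at least $\eta/2$.

*Step 3: The algorithm.* Let $\ell(I)\le\log_2B$ be the height of $I$ in the tree, leaves having height one. Starting from the leaves, we construct piecewise polynomials $\tilde y_I$. Put $v_I:=c|_I$ for a leaf, and $v_I:=[\tilde y_{I_1};\tilde y_{I_2}]$ otherwise. On each $\Delta\in\mathcal P_I$, evaluate $T_Iv_I$ at $\ell(I)w$ Chebyshev nodes and compute the Chebyshev coefficients of the interpolant. These coefficients define $\tilde y_I$ on $\Delta$. Finally, evaluate (4.2) at the targets, using the piecewise polynomial at the root.

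A block has $\mathcal O(|I|L^4)$ nodes. Precomputing $T_I$ at these nodes for all blocks, and $G_{n-1,0}$ at the targets, costs $\mathcal O(B^2L^4)$ steps. For a given $c$, each node costs $\mathcal O(L^2)$ steps. The sum over the tree is $\mathcal O(BL^7)$.

*Step 4: The error.* On $\Delta\in\mathcal P_I$, the function $v_I$ is a polynomial of degree at most $(\ell(I)-1)w$. By Step 2, $T_Iv_I$ is within a negligible multiple of $\sup\|v_I\|_2$ of a polynomial of degree less than $\ell(I)w$. Interpolation reproduces that polynomial.

The Lebesgue constant is polynomially bounded in $w$, as are the rounding error constants for forming and summing Chebyshev series of this length. Rounding of the nodes has a negligible effect, by Markov's inequality, $|\Delta|\ge\eta/2$, and $\|T_I'\|_2\lesssim\eta^{-2}$. Hence there is a negligible $\beta$, the same for all blocks, with
$$\tilde y_I=T_Iv_I+e_I,\qquad\sup\|e_I\|_2\le\beta\sup\|v_I\|_2 .$$

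Put $\beta':=6\beta/\eta$. We may assume $n\beta'\le1$. We claim that for every $\xi$ there is a vector $e$ supported in $I$ such that
$$\tilde y_I(\xi)=y_I(\xi;c+e),\qquad\|e\|_2\le(|I|-1)\,\beta'\|c\|_2 .$$
Suppose this holds for the children, and let $e'$ be the sum of their perturbations. For a leaf, put $e'=0$. Then $\|e'\|_2\le(|I|-2)\beta'\|c\|_2\le\|c\|_2$ for every $\xi$, and so $\sup\|v_I\|_2\le2\|c\|_2/\eta$. By (4.3), $T_I(\xi)v_I(\xi)=y_I(\xi;c+e')$.

Let $g\in\mathbb C^I$ have the end entries $e_I(\xi)$ and zeros elsewhere. Then $e:=e'+(z-J_I)g$ has the required properties, since $\|(z-J_I)g\|_2\le3\|g\|_2\le\beta'\|c\|_2$. This proves the claim.

The rounding errors of the final evaluation are absorbed in the same way, and a negligible relative error in the denominator of (4.2) only rescales $c+e$. Each output thus equals $(c+e)^{\mathrm T}P(z)$ with negligible $\|e\|_2/\|c\|_2$. The lemma now follows from (4.1). ∎

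**Lemma 4.2.** *Lemma 4.1 applies to the following families, for $0\le l,|m|<B$:*

1. *$P_k(\xi)=(-1)^k\binom{k+\alpha}k^{-1/2}L_k^{(\alpha)}(\Theta\xi)$ for $k<B-l$, where $\alpha=l+1/2$ and $4B\le\Theta\lesssim B^3$;*
2. *the orthonormal Gegenbauer polynomials with $\lambda=|m|+1/2$ and $k<B-|m|$, divided by the constant one among them.*

*Proof.* In the first case, $a_k=\sqrt{k(k+\alpha)}/\Theta$ and $b_k=(2k+\alpha+1)/\Theta$, so $\|J\|_2\le1$. We have $(L_k^{(\alpha)})'=-\sum_{j<k}L_j^{(\alpha)}$, and $\binom{k+\alpha}k$ increases with $k$. The entries of $F$ are thus bounded by $\Theta$.

In the second case, $b_k=0$ and $a_k^2=k(k+2|m|)/(4(k+|m|)^2-1)$. The weight is supported in $[-1,1]$, so $\|J\|_2\le1$. We have $(C_k^{(\lambda)})'=2\sum_j(j+\lambda)C_j^{(\lambda)}$, summed over $j=k-1,k-3,\dots$. The squared norm of $C_k^{(\lambda)}$, multiplied by $k+\lambda$, is proportional to $\Gamma(k+2\lambda)/k!$ and hence nondecreasing. The entries of $F$ are therefore bounded by $2\sqrt{(j+\lambda)(k+\lambda)}\le2B$. ∎

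## 5. Derivation of the fast algorithms

Put $s:=3\sqrt B$. With $f\in V$ we associate the function
$$p_f(\psi,\vartheta,\varphi):=\cos^{2D}(\psi/2)\;f\big(s\tan(\psi/2)\,\omega(\vartheta,\varphi)\big).$$
For all real $r,\vartheta,\varphi$, we have
$$f\big(r\omega(\vartheta,\varphi)\big)=\sum_{|m|\le l<B}g_{lm}(r)\,Y_{lm}(\vartheta,\varphi),\qquad g_{lm}:=\sum_{n=l+1}^B\hat f_{nlm}N_{nl}R_{nl}, \tag{5.1}$$
where, with normalization constants $\gamma_{lm}$,
$$Y_{lm}(\vartheta,\varphi)=\gamma_{lm}\sin^{|m|}(\vartheta)\,C^{(|m|+1/2)}_{l-|m|}(\cos\vartheta)\,\mathrm e^{\mathrm im\varphi}. \tag{5.2}$$
The polynomials $g_{lm}$ have degree at most $2D$. With $y=\mathrm e^{\mathrm i\psi}$,
$$\cos^{2D}(\psi/2)\,g_{lm}\big(s\tan(\psi/2)\big)=(4y)^{-D}(1+y)^{2D}\,g_{lm}\Big(\mathrm is\,\frac{1-y}{1+y}\Big). \tag{5.3}$$
Hence $p_f$ extends to a trigonometric polynomial of degree at most $D$ in each variable. For a point $x_i$ with spherical coordinates $r_i,\vartheta_i,\varphi_i$,
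$$f(x_i)=(1+r_i^2/s^2)^D\,p_f(\tilde x_i),\qquad\tilde x_i:=[2\arctan(r_i/s),\ \vartheta_i,\ \varphi_i]. \tag{5.4}$$

**Theorem 5.1.** *The matrix $\Lambda$ has the factorization*
$$\Lambda=\operatorname{diag}\big[(1+r_i^2/s^2)^D\big]_i\cdot\big[\mathrm e^{\mathrm i\langle k,\tilde x_i\rangle}\big]_{i;\ k\in\{-D,\dots,D\}^3}\cdot T_B .$$
*The matrix $T_B$ does not depend on the points and can be applied in $\mathcal O(B^3\log B)$ steps of exact arithmetic.*

*Proof.* Let $T_B$ map $\hat f$ to the Fourier coefficients of $p_f$. Then the factorization is (5.4).

In the radial subtransform, Lemma 3.1(3) gives the monomial coefficients of each $g_{lm}$, and Lemma 3.1(1) gives the Fourier coefficients of (5.3). In the spherical subtransform, we fix $m$ and the frequency in $\psi$. By (5.2), the sum over $l$ is a Gegenbauer expansion multiplied by $\sin^{|m|}\vartheta$. Its Fourier coefficients follow from Lemma 3.1(3), Lemma 3.1(2), and one convolution. Each subtransform consists of $\mathcal O(B^2)$ problems of cost $\mathcal O(B\log B)$. ∎

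**Algorithm I.** Compute $T_B\hat f$. Apply the NFFT of Section 2 at the points $\tilde x_i$, with the smallest powers of two $n_0\ge28B$ and $n_1=n_2\ge4B$. Multiply the results by $(1+r_i^2/s^2)^D$.

This takes $\mathcal O(B^3\log B+q^3M)$ steps. The algorithm is linear, and we denote its matrix by $\tilde\Lambda$. Taking adjoints of the factors gives an algorithm for $\tilde\Lambda^{\mathrm H}$ with the same complexity.

In floating-point arithmetic, an FFT in the variable $\psi$ would mix values of very different magnitude. The second algorithm avoids this.

**Algorithm II.** Let $n_*$ be the smallest power of two with $n_*\ge132B$, and put $h:=2\pi/n_*$. In each variable, use the periodic grid $(\mathbb Z+\frac12)h$. The parameters are $q\in\mathbb N$ and the accuracy $\delta$ in Lemma 4.1.

1. For each $l,m$, evaluate $g_{lm}$ at the radii $r=s\tan(\psi/2)$ of the grid. These satisfy $r^2\le\Theta:=16s^2/h^2\lesssim B^3$. Use Lemma 4.2(1) with $\xi=r^2/\Theta$, and multiply by $N_{l+1,l}\,r^l$.
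2. For each $r$ and $m$, evaluate $\sum_lg_{lm}(r)Y_{lm}(\vartheta,0)$ at the angles $\vartheta$ of the grid. Use Lemma 4.2(2) with $\xi=\cos\vartheta$, and multiply by $Y_{|m|,m}(\vartheta,0)$.
3. Sum over $m$ by FFTs and multiply by $\cos^{2D}(\psi/2)$. This gives $p_f$ on the grid.
4. Approximate $p_f(\tilde x_i)$ by the tensor-product Lagrange polynomial for the $q$ grid nodes that follow $\tilde x_i$ in each variable. Multiply by $(1+r_i^2/s^2)^D$.

## 6. Error estimate

**Theorem 6.1.** *Let $B\ge2$, $q\in\mathbb N$, $f\in V$, and $x_0,\dots,x_{M-1}\in\mathbb R^3$ be arbitrary. In exact arithmetic, the output of Algorithm I satisfies, for every $i$,*
$$|f(x_i)-\tilde f(x_i)|\le28\,\mathrm e^{-q\pi/2}\,k_B(x_i)\,\|\hat f\|_2\le20\,B^{3/4}\,\mathrm e^{|x_i|^2/2-q\pi/2}\,\|\hat f\|_2 .$$

The proof rests on three lemmata. In these, $x_1,x_2,x_3$ denote Cartesian coordinates. We introduce the differential operators
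$$K:=2x_3(x\cdot\nabla-D)-|x|^2\partial_3,$$
$$X_0:=\frac s2\,\partial_3+\frac1{2s}K,\qquad X_1:=x_3\partial_1-x_1\partial_3,\qquad X_2:=x_1\partial_2-x_2\partial_1 .$$
The operator $K$ is the classical generator of a special conformal transformation. The operators $X_1$ and $X_2$ generate rotations. They are skew-Hermitian on $V$ with eigenvalues $\mathrm im$, $|m|\le D$, and so have norm $D$.

**Lemma 6.2.** *The operator $X_0$ maps $V$ into itself, and $\|X_0f\|_H\le7B\,\|f\|_H$ for $f\in V$.*

*Proof.* The space $V$ is spanned by the polynomials $f=|x|^{2j}Z$, where $Z$ is harmonic and homogeneous of degree $l$, and $j+l\le D$. Put $Z^-:=\partial_3Z/(2l+1)$ and $Z^+:=x_3Z-|x|^2Z^-$. These are harmonic of degrees $l-1$ and $l+1$, with $Z^-=0$ if $l=0$. Direct computation gives
$$\partial_3f=2j\,|x|^{2j-2}Z^++(2j+2l+1)\,|x|^{2j}Z^-,$$
$$Kf=2(j+l-D)\,|x|^{2j}Z^++(2j-2D-1)\,|x|^{2j+2}Z^- .$$
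Only $|x|^{2j}Z^+$ can lie outside $V$. This happens when $j+l=D$, and then its coefficient vanishes. Thus $X_0V\subset V$.

For the norm, let $\Phi_\alpha$ be the orthonormal tensor-product Hermite polynomials in $H$, and let $A_j:=\partial_j/\sqrt2$. Then $A_j\Phi_\alpha=\sqrt{\alpha_j}\,\Phi_{\alpha-e_j}$ and $x_j=(A_j+A_j^*)/\sqrt2$. With $\mathcal N:=\sum_jA_j^*A_j$ and $S:=\sum_jA_j^2$, we obtain
$$x\cdot\nabla=\mathcal N+S,\qquad|x|^2=\mathcal N+\tfrac32+\tfrac12(S+S^*).$$
Put $k=n-l-1$. As $H_{nlm}$ is an orthogonal polynomial of degree $2k+l$, we have $\mathcal NH_{nlm}=(2k+l)H_{nlm}$. Comparing the formula for $|x|^2$ with the Laguerre recurrence shows that
$$SH_{nlm}=-2\sqrt{k(k+l+1/2)}\;H_{n-1,l,m}.$$
The weight of this shift has modulus at most $2k+l+1/2$. On polynomials of degree at most $2D$, it follows that
$$\|\mathcal N\|\le2D,\qquad\|\mathcal N-D\|\le D,\qquad\|S\|\le2D+\tfrac12,\qquad\|S^*\|\le2D+\tfrac52.$$
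On the same space we thus have
$$\|\partial_j\|\le2\sqrt B,\qquad\|x_j\|\le2\sqrt B,\qquad\|x\cdot\nabla-D\|\le3B,\qquad\big\||x|^2\big\|\le4B. \tag{6.1}$$
This space contains $V$ and is preserved by $\partial_3$ and $x\cdot\nabla$. Hence $\|K\|\le(12+8)B^{3/2}$ on $V$, and $\|X_0\|\le3B+20B/6\le7B$. ∎

**Lemma 6.3.** *For $f\in V$ and $t=[t_0,t_1,t_2]\in\mathbb R^3$,*
$$p_f(t)=\big(\mathrm e^{t_0X_0}\mathrm e^{t_1X_1}\mathrm e^{t_2X_2}f\big)(0).$$

*Proof.* Let $g(r):=f(0,0,r)$. Then
$$(X_0f)(0,0,r)=\frac s2\Big(1+\frac{r^2}{s^2}\Big)g'(r)-\frac{Dr}s\,g(r).$$
With $r=s\tan(\psi/2)$, the chain rule gives $\partial_\psi p_f(\psi,0,0)=p_{X_0f}(\psi,0,0)$. Both sides are trigonometric polynomials, so this holds for all $\psi$. Taylor expansion at $\psi=0$ yields $p_f(\psi,0,0)=(\mathrm e^{\psi X_0}f)(0)$.

Next, $\mathrm e^{\vartheta X_1}\mathrm e^{\varphi X_2}f=f\circ R$, where $R$ rotates by $\vartheta$ about the second axis and then by $\varphi$ about the third. As $R[0,0,1]=\omega(\vartheta,\varphi)$, we have $p_f(\psi,\vartheta,\varphi)=p_{f\circ R}(\psi,0,0)$. ∎

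Let $\kappa(\psi)$ be the norm of the functional $f\mapsto(\mathrm e^{\psi X_0}f)(0)$ on $V$. Rotations are unitary, so $\kappa(t_0)$ is also the norm of $f\mapsto p_f(t)$. By the definition of $p_f$,
$$\kappa(\psi)=\cos^{2D}(\psi/2)\,k_B(x)\qquad\text{if }|x|=s\,|\tan(\psi/2)|. \tag{6.2}$$
Lemmata 6.2 and 6.3 further imply
$$\kappa(\psi+\zeta)\le\mathrm e^{7B|\zeta|}\kappa(\psi),\qquad|\partial_{t_\nu}p_f(t)|\le7B\,\kappa(t_0)\,\|f\|_H. \tag{6.3}$$

**Lemma 6.4.** *For $\nu=0,1,2$, let $h_\nu>0$, and let $\Gamma^{(\nu)}$ be an entire function with $|\Gamma^{(\nu)}(z)-1|\le\beta\le1$ for $|z|\le h_\nu\|X_\nu\|$. Then, for $f\in V$ and $t\in\mathbb R^3$,*
$$\Big|\Big(\prod_\nu\Gamma^{(\nu)}(h_\nu\partial_{t_\nu})\,p_f\Big)(t)-p_f(t)\Big|\le7\beta\,\kappa(t_0)\,\|f\|_H .$$

*Proof.* The inequality of von Neumann [1951] states that $\|g(Y)\|\le\max_{|z|\le\|Y\|}|g(z)|$ for a bounded Hilbert space operator $Y$ and a polynomial $g$. It extends to entire $g$ by taking limits. The operators $Q_\nu:=\Gamma^{(\nu)}(h_\nu X_\nu)$ on $V$ therefore satisfy $\|Q_\nu-1\|\le\beta$.

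Let $U_\nu:=\mathrm e^{t_\nu X_\nu}$. Differentiating the formula of Lemma 6.3 and summing the power series, we find that the difference to be estimated equals
$$\Big(U_0\,(Q_0U_1Q_1U_2Q_2-U_1U_2)f\Big)(0).$$
Since $U_1$ and $U_2$ are unitary, the operator in the inner parentheses has norm at most $(1+\beta)^3-1\le7\beta$. The functional applied afterwards has norm $\kappa(t_0)$. ∎

*Proof of Theorem 6.1.* Fix $t=\tilde x_i$, and put $\Gamma^{(\nu)}:=\Gamma_{t_\nu/h_\nu}$. By (2.1), the NFFT returns $\big(\prod_\nu\Gamma^{(\nu)}(h_\nu\partial_{t_\nu})p_f\big)(t)$. The grid sizes ensure that $h_\nu\|X_\nu\|\le\pi/2$. By Lemma 2.1, we may apply Lemma 6.4 with $\beta=4\mathrm e^{-q\pi/2}<1$. Multiplying by $(1+r_i^2/s^2)^D$ and using (6.2) gives the first inequality.

For the second, recall that $V$ consists of polynomials of degree at most $2D$. For $0<y<1$, Mehler's formula gives
$$k_B(x)^2\le y^{-2D}\sum_\alpha y^{|\alpha|}\Phi_\alpha(x)^2=\frac{y^{-2D}}{(\pi(1-y^2))^{3/2}}\exp\Big(\frac{2y\,|x|^2}{1+y}\Big).$$
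Choosing $y^2=1-1/B$, we get $k_B(x)^2\le\mathrm e\,\pi^{-3/2}B^{3/2}\mathrm e^{|x|^2}$. Finally, $28\,\mathrm e^{1/2}\pi^{-3/4}<20$. ∎

## 7. Rounding errors

**Theorem 7.1.** *Let $B\ge2$ and $0<\varepsilon<1/2$. There are $q$, $\delta$, and $w=\mathcal O(\log(B/\varepsilon))$, depending only on $B$ and $\varepsilon$, with the following property. Let the coefficients of $f\in V$ and the spherical coordinates of $M$ points be arbitrary $w$-bit floating-point numbers in their respective ranges. Then Algorithm II, carried out in $w$-bit arithmetic, returns values with*
$$|f(x_i)-\tilde f(x_i)|\le\varepsilon\,k_B(x_i)\,\|\hat f\|_2,\qquad i=0,\dots,M-1.$$
*Including all precomputation, it takes $\mathcal O\big(B^3\log^7(B/\varepsilon)+M\log^3(1/\varepsilon)\big)$ steps.*

*Proof.* We state all bounds in units of $\|\hat f\|_2$. Put $q:=\lceil\log_2(14/\varepsilon)\rceil$ and $w:=\lceil C\log(B/\delta)\rceil$, with $C$ large and $\delta\le\varepsilon$ to be chosen.

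*Values on the grid.* Because of the half-step shift, the numbers $|r|$, $|\sin\vartheta|$, and $|\cos(\psi/2)|$ are at least $B^{-\mathcal O(1)}$ on the grid. All scalar factors in Steps 1–3 are therefore computed with relative error $B^{\mathcal O(1)}2^{-w}\le\delta$.

Fix a radius $r$ of the grid, and write $k_B$ for the value of $k_B(x)$ at $|x|=|r|$. The addition theorem for spherical harmonics gives
$$k_B^2=\sum_l\frac{2l+1}{4\pi}\sum_n\big(N_{nl}R_{nl}(r)\big)^2,\qquad\sum_{l,m}|Y_{lm}|^2=\frac{B^2}{4\pi}.$$
By the first identity and Lemma 4.1, the vector $[g_{lm}(r)]_{l,m}$ has 2-norm $\lesssim k_B$, and Step 1 computes it with error $\lesssim\delta k_B$. By the second identity and Lemma 4.1, for each $\vartheta$ the vector produced in Step 2 has 2-norm $\lesssim Bk_B$ and error $\lesssim B\delta k_B$.

The Fourier matrix in Step 3 has norm $\mathcal O(\sqrt B)$, and the FFT has normwise relative error $\mathcal O(2^{-w}\log B)$ [Higham, 2002, Thm. 24.2]. By (6.2), each grid value $p_f(\psi,\vartheta,\varphi)$ is thus obtained with error $\lesssim B^2\delta\,\kappa(\psi)$.

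*The Lagrange step.* Rounding in the location of a target relative to the grid replaces $\tilde x_i$ by a point $t$ at distance $\mathcal O(2^{-w})$. By (6.3), this changes $p_f$ by $\mathcal O(B2^{-w})\kappa(t_0)$, and it changes $\kappa$ by a factor $1+\mathcal O(B2^{-w})$.

In each variable, the nodes are $t_\nu+hu_j$, where $u_j=j-\tau$ for $j=1,\dots,q$ and some $\tau\in[0,1)$. The Lagrange weights satisfy
$$\lambda_j=\prod_{j'\ne j}\frac{u_{j'}}{j'-j},\qquad|\lambda_j|\le\binom qj .$$
With exact data, the step applies $\Gamma(h\partial_{t_\nu})$, where $\Gamma(z):=\sum_j\lambda_j\mathrm e^{u_jz}$. The Hermite–Genocchi formula for the interpolation error of $u\mapsto\mathrm e^{uz}$ at $u=0$ gives
$$|\Gamma(z)-1|\le\frac{u_1\cdots u_q}{q!}\,|z|^q\mathrm e^{q|z|}\le2^{-q},\qquad|z|\le\tfrac13 .$$
Since $7Bh\le1/3$, Lemma 6.4 bounds the error with exact data by $7\cdot2^{-q}\kappa(t_0)\le\varepsilon\kappa(t_0)/2$.

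By (6.3), we have $\kappa\le\mathrm e^{q/3}\kappa(t_0)$ at all nodes used. The moduli of the tensor-product weights sum to at most $8^q$. The errors in the grid values and the rounding errors of this step therefore contribute
$$\lesssim8^q\,\mathrm e^{q/3}\big(B^2\delta+q^32^{-w}\big)\,\kappa(t_0).$$
The last factor $(1+r_i^2/s^2)^D$ has relative error $\mathcal O(B2^{-w})$, whatever the size of $r_i$.

Now take $\delta:=c\,\varepsilon B^{-2}8^{-q}\mathrm e^{-q/3}$ with a small absolute constant $c>0$. Then $\log(B/\delta)=\mathcal O(\log(B/\varepsilon))$, and by (6.2) the total error is at most $\varepsilon k_B(x_i)$.

*Cost.* Steps 1 and 2 need $\mathcal O(B)$ precomputations and $\mathcal O(B^2)$ applications of Lemma 4.1. Step 3 costs $\mathcal O(B^3\log B)$, and Step 4 costs $\mathcal O(q^3M)$. ∎

## 8. The inverse transform

Theorem 6.1 says that every row of $\Lambda$ is approximated to the same relative accuracy. This property survives any weighting of the rows. We combine it with the method of adaptive weights and conjugate gradients of Feichtinger et al. [1995].

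**Corollary 8.1.** *Divide $[-4\sqrt B,4\sqrt B]^3$ into $M=(160B)^3$ congruent cubes $Q_i$, and let $x_i\in Q_i$ be arbitrary. Let the diagonal matrix $W$ with entries $\big(\int_{Q_i}\mathrm e^{-|x|^2}\mathrm dx\big)^{1/2}$ be given, and let $0<\varepsilon<1/2$. For a suitable $q=\mathcal O(\log(B/\varepsilon))$, apply conjugate gradients, in exact arithmetic and starting from zero, to the normal equations of $W\tilde\Lambda c=W[f(x_i)]_i$. For every $f\in V$, this yields $\|c-\hat f\|_2\le\varepsilon\|\hat f\|_2$ after $\mathcal O(\log(1/\varepsilon))$ iterations.*

*Proof.* Let $\|f\|_H=1$, and let $Q$ be the large cube. By (6.1),
$$\|f\,1_{\mathbb R^3\setminus Q}\|_H\le\frac{\||x|^2f\|_H}{16B}\le\frac14.$$
The step function $f_*:=\sum_if(x_i)1_{Q_i}$ has norm $\|W\Lambda\hat f\|_2$. The cubes have side $1/(20\sqrt B)$. Expanding $f(x_i)$ in a Taylor series about $x\in Q_i$ and using (6.1), we get
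$$\|f_*-f1_Q\|_H\le\sum_{\alpha\ne0}\frac{(20\sqrt B)^{-|\alpha|}}{\alpha!}\,\|\partial^\alpha f\|_H\le\mathrm e^{3/10}-1<0.35 .$$
The singular values of $W\Lambda$ thus lie in $[0.6,1.35]$. With the Frobenius norm $\|\cdot\|_{\mathrm F}$ and $\dim V\le B^3$, Theorem 6.1 gives
$$\|W(\Lambda-\tilde\Lambda)\|_2\le28\,\mathrm e^{-q\pi/2}\|W\Lambda\|_{\mathrm F}\le38\,B^{3/2}\mathrm e^{-q\pi/2}.$$
Choose $q$ so that this is at most $\varepsilon/10$. Then the singular values of $W\tilde\Lambda$ lie in $[1/2,3/2]$, and the least-squares solution is within $\varepsilon/5$ of $\hat f$. The normal equations have condition number at most $9$, so the $k$-th iterate is within $\mathcal O(2^{-k})$ of that solution. ∎

The results of this paper are theoretical, and the algorithms have not been implemented. We make no claim about Algorithm I in floating-point arithmetic. The oversampling constants and the exponent $7$ in Theorem 7.1 have not been optimized. It remains open whether the guarantee of Theorem 7.1 can be attained with the operation count of Algorithm I.
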